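# THE WORST-CASE RATIO OF THE GREEDY HEURISTIC FOR THE ℓ₀-CONSTRAINED NEWSVENDOR, AND THE THRESHOLD BELOW WHICH EVERY EFFICIENT ALGORITHM FAILS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan and Wang asked how well greedy selection solves the sparse, ridge-regularised, feature-based newsvendor problem. A recent counterexample shows that at unit costs and budget $d=2$ the loss ratio can be at least $\gamma/2$, where $\gamma$ is the ridge parameter. We determine the worst case for all costs. With features in $[-1,1]$ and no-feature cost 1, the worst loss ratio lies between $C\gamma d-O(\gamma/d)$ and $C\gamma d+5$ for an explicit constant $C$, equal to $16/27$ at unit costs. The infimum of the gain ratio is 0 for every $\gamma$, however many extra greedy steps are allowed. We then treat arbitrary polynomial-time algorithms that may use $Kd$ features, and find an explicit threshold $K^*$. Below it, improving on the no-feature policy by any amount is NP-hard. Above it, a greedy rule with a smoothed objective obtains a constant fraction of the optimal gain.

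## 1. INTRODUCTION

**1.1. The problem and the greedy heuristic.** The data are samples $(x_i,y_i)\in\mathbb R^D\times\mathbb R$ for $1\le i\le n$, and a budget $d\le D$. The back-ordering cost $b$, the holding cost $h$ and the ridge parameter $\gamma$ are positive rationals. Put $\rho(r)=\max\{br,-hr\}$ and

$$L(\omega,c)=\frac1n\sum_{i=1}^n\rho(y_i-\omega^\top x_i-c),\qquad G(S)=\min_{\operatorname{supp}\omega\subseteq S,\ c\in\mathbb R}\Big\{L(\omega,c)+\frac{\|\omega\|_2^2}{2\gamma}\Big\}.$$

The problem of Yuan and Wang [2] is to find $\mathrm{OPT}=\min_{|S|\le d}G(S)$. Their heuristic sets $S_0=\emptyset$ and forms $S_{k+1}$ by adding an index $j\notin S_k$ that minimises $G(S_k\cup\{j\})$. Any sequence obtained in this way is a *greedy run*. The *loss ratio* of $S$ is $G(S)/\mathrm{OPT}$. Its *gain* is $G(\emptyset)-G(S)$, and its *gain ratio* is the gain divided by $G(\emptyset)-\mathrm{OPT}$.

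Call an instance *normalised* if $|x_{ij}|\le1$ for all $i,j$ and $G(\emptyset)=1$. This is only a choice of units. Dividing the features by $R=\max|x_{ij}|$, dividing the demands by $G(\emptyset)$ and replacing $\gamma$ by $\gamma R^2/G(\emptyset)$ multiplies every value of $G$ by the same number.

**1.2. What was available in print.** The closest work is [1]. It gives a normalised instance with $b=h=1$ and $d=2$ on which, for $\gamma\ge8$, every greedy run has $G(S_2)\ge\frac12$ although $\mathrm{OPT}\le1/\gamma$. The loss ratio is thus at least $\gamma/2$, and the gain ratio is below $1-1/e$. Questions (2) and (3) of [1] ask whether the gain ratio can approach 0, and whether some positive guarantee, possibly depending on $\gamma$, survives. Yuan and Wang prove that exact solution is NP-hard, and they give an additive bi-criteria bound for randomised rounding under strong regularisation.

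The weak-submodularity guarantees [3, 4] need a smooth loss, and the guarantees for sparse ridge regression [5, 6] concern the squared loss. Shalev-Shwartz, Srebro and Zhang [7] handle Lipschitz losses by smoothing: after $N$ greedy steps the excess loss over a comparator $\omega$ is $O(\|\omega\|_1/\sqrt N)$. That bound does not apply to the unsmoothed heuristic.

For least squares, Foster, Karloff and Thaler [8] prove bi-criteria hardness, extending [9, 10]. Lin, Mirrokni and Woodruff [11] tie the necessary enlargement of the budget to the restricted condition number, under a small-set expansion hypothesis. These results do not give gain exactly zero, and they do not locate a threshold in the ridge parameter.

**1.3. Results.** For $\alpha,\beta\in(0,1]$ define

$$H(\alpha,\beta)=\frac1{b\alpha}+\frac1{h\beta},\qquad \Psi(\alpha,\beta)=\frac{8(2-\alpha-\beta)}{H(\alpha,\beta)^2},\qquad C=\max\Psi. \tag{1}$$

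For service levels $\tau=b/(b+h)$ between $0.1$ and $0.9$ this is

$$C=\frac{256}{27}\cdot\frac{b^2h^2}{(\sqrt b+\sqrt h)^4}. \tag{2}$$

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Then $\kappa=(b+h)\varphi(\Phi^{-1}(\tau))$ is the classical optimal newsvendor cost under standard normal demand. For $0<v<1$ put

$$K^*(v)=\begin{cases}2\kappa^2\gamma v,& v\le\frac12,\\[2pt] \dfrac{\kappa^2\gamma}{2(1-v)},& v\ge\frac12.\end{cases} \tag{3}$$

The following statements concern normalised instances.

**(A)** For all $b,h,\gamma$ and $d\ge2$, the worst loss ratio of the greedy heuristic lies between $C\gamma d-O_{b,h}(\gamma/d)$ and $C\gamma d+5$ (Theorem 4.1). At unit costs it lies in $[\frac{16}{27}\gamma d,\frac{16}{27}\gamma d+5]$ when $3\mid d$, and in $[\gamma,\gamma+2]$ when $d=2$ (Proposition 4.2).

**(B)** For all $b,h,\gamma$ and $d\ge2$, the infimum of the gain ratio is 0 (Theorem 4.3). The lower bounds in (A) and (B) hold under every tie-breaking rule and for any prescribed number of greedy steps.

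**(C)** Suppose that $\mathrm{OPT}\le v$ and that $Kd$ features may be used. If $K<K^*(v)$, it is NP-hard to obtain any positive gain. If $K>K^*(v)$, a smoothed greedy rule obtains a constant gain in polynomial time (Theorem 4.5).

**(D)** With budget $d$, the best loss ratio achievable in polynomial time has order $\gamma\sqrt d$ as $d\to\infty$, unless $\mathrm P=\mathrm{NP}$ (Corollary 4.6).

Statement (B) answers question (2) of [1], and (A) supplies the $\gamma$-dependent guarantee sought in question (3), by a primal argument. To compare (C) with [1], take unit costs, $\gamma\ge2$ and $v=1/\gamma$, so that $K^*=4/\pi>1$. Under this promise, [1] keeps the greedy value at or above $\frac12$. By (C), no polynomial-time algorithm can guarantee a value below 1 unless $\mathrm P=\mathrm{NP}$.

Several ideas are borrowed. Decoy columns, and certificates orthogonal to the selected columns, come from [1]. Our upper bounds use Maurey's sampling argument [12], and (A) uses the Frank–Wolfe recursion as in [7]. The smoothed rule combines the smoothing idea of [7] with a random-walk potential of the kind introduced by Cover [13]. Encoding Label Cover by linear equations, and labels by random sign vectors, follows [9, 8].

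**1.4. What remains open.** We do not determine the additive term in (A), the case $K=K^*$ in (C), or the best possible gain above the threshold. See Section 5.

## 2. PRELIMINARIES

**2.1. Multipliers.** The function $\rho$ is convex, subadditive and positively homogeneous. For an integrable random variable $\xi$, put $V(\xi)=\min_c\mathbb E\rho(\xi-c)$. Thus $V(Z)=\kappa$ for a standard normal $Z$.

If $z$ takes values in $[-h,b]$ and $\mathbb Ez=0$, then

$$\mathbb E\rho(\xi-c)\ge\mathbb E z\xi\qquad\text{for every }c. \tag{4}$$

Equality holds if $z=b$ wherever $\xi>c$ and $z=-h$ wherever $\xi<c$.

We describe instances by rows with rational probabilities, which are realised by repeating rows.

**2.2. The constant $C$.** For $d\ge2$, let $C_d$ be the maximum of $\Psi$ over $\alpha,\beta\in\{1/d,2/d,\dots,1\}$ with $\alpha+\beta\ge1$.

**Lemma 2.1** (the maximiser). *The maximum in (1) is attained at a point $(\alpha_*,\beta_*)$ with $1<\alpha_*+\beta_*<2$, and $0\le C-C_d=O_{b,h}(d^{-2})$. Formula (2) holds when $\frac19\le b/h\le9$. Put $\lambda=2-\alpha_*-\beta_*\in(0,1)$ and $\mu=2\lambda/H(\alpha_*,\beta_*)$. Then $C=2\mu^2/\lambda$ and*

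$$\mu H(\alpha,\beta)-(2-\alpha-\beta)\ge\lambda\qquad\text{on }(0,1]^2. \tag{5}$$

*Proof.* The function $\Psi$ tends to 0 as $\alpha$ or $\beta$ does, so its positive maximum is attained. Along a ray from the origin, $\Psi$ is proportional to $\sigma^2(2-\sigma)$, where $\sigma=\alpha+\beta$. This increases for $\sigma<\frac43$, so a maximiser has $\sigma>1$.

Round both coordinates of the maximiser up to multiples of $1/d$. A coordinate equal to 1 does not move, and the partial derivative in any other coordinate vanishes. Hence $C-C_d=O_{b,h}(d^{-2})$.

By Cauchy–Schwarz, $H\ge(b^{-1/2}+h^{-1/2})^2/\sigma$, with equality when $\alpha:\beta=\sqrt h:\sqrt b$. Also $\sigma^2(2-\sigma)\le\frac{32}{27}$, with equality at $\sigma=\frac43$. Both equalities can hold in $(0,1]^2$ when $\frac19\le b/h\le9$, which gives (2).

The identity for $C$ follows from the definitions. The left side of (5) is convex and equals $\lambda$ at $(\alpha_*,\beta_*)$, where its gradient is $-\frac18H^2\nabla\Psi$. The first-order condition for the maximum of $\Psi$ therefore makes this point a minimiser of the left side. □

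**Lemma 2.2** (one feature in place of an average). *There are $c_0\in[0,1]$, $l\in\mathbb R$ and $t\in(0,1]$ such that every random variable $p\in[0,1]$ with mean $m$ satisfies*

$$\mathbb E\rho(m-l-tp)+\lambda\rho(m-c_0)\le\mu. \tag{6}$$

*Proof.* Let $P(m)=\mu\big(\frac mb+\frac{1-m}h\big)-m(1-m)$. Inequality (5) reads

$$\frac{P(\beta)}\beta+\frac{P(1-\alpha)}\alpha\ge\lambda.$$

Taking $\beta=1-\alpha$ shows that $P\ge0$ on $[0,1]$. The infima of $P(m)/m$ and $P(m)/(1-m)$ are therefore nonnegative, and their sum is at least $\lambda$. So there is $c_0\in[0,1]$ with

$$\lambda\max\{m(1-c_0),\,c_0(1-m)\}\le P(m)\qquad(0\le m\le1). \tag{7}$$

Set
$$l=\mu/h-\lambda c_0,\qquad l'=\mu/b-\lambda(1-c_0),\qquad t=1-l-l'=1+\lambda-\mu H(1,1).$$
Since $\lambda\le\mu H(1,1)\le\mu H(\alpha_*,\beta_*)=2\lambda$, we have $t\in(0,1]$.

By convexity it suffices to treat $p\in\{0,1\}$. The left side of (6) is then the maximum, over $z,z'\in\{-h,b\}$, of

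$$Q_{z,z'}(m)=zm(m-1+l')+z'(1-m)(m-l)+\lambda\rho(m-c_0).$$

Substituting $l$ and $l'$ and using (7),

$$Q_{-h,b}(m)=\mu-(b+h)\big[P(m)-\lambda\max\{m(1-c_0),c_0(1-m)\}\big]\le\mu.$$

In the other three cases $z\ge z'$, so $Q_{z,z'}$ is convex and only the endpoints matter. At $m=1$ its value is $bl'+\lambda b(1-c_0)=\mu$ if $z=b$, and is $Q_{-h,b}(1)$ otherwise. At $m=0$ its value is $hl+\lambda hc_0=\mu$ if $z'=-h$, and is $Q_{-h,b}(0)$ otherwise. □

**2.3. Two Gaussian estimates.** Put $c_1=\min\{b,h\}/\sqrt3$.

**Lemma 2.3** (signs with bounded independence). *For every $\eta\in(0,1)$ there are $k\ge4$ and $N_0$ with the following property. If $(\epsilon_i)$ are $k$-wise independent uniform signs, $a$ is a real vector and $\xi=\sum a_i\epsilon_i$, then*

*(i) $V(\xi)\ge c_1\|a\|_2$;*

*(ii) $V(\xi)\ge(1-\eta)\kappa\|a\|_1/\sqrt N$ for every integer $N\ge\max\{N_0,\|a\|_0\}$.*

*Proof.* Assume $\|a\|_2=1$. For $Y=\xi-c$ we have $\mathbb EY^2=1+c^2$ and $\mathbb EY^4\le3(1+c^2)^2$. Hölder's inequality gives $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}\ge1/\sqrt3$. This proves (i).

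Let $\xi'$ be the same sum with fully independent signs $\epsilon_i'$, and regard $a$ as a vector in $\mathbb R^N$. The map $a\mapsto V(\xi')$ is convex and invariant under sign changes and permutations. Averaging over permutations gives

$$V(\xi')\ge\frac{\|a\|_1}{\sqrt N}\,V\Big(\frac{\epsilon_1'+\dots+\epsilon_N'}{\sqrt N}\Big).$$

The functional $V$ is Lipschitz for the 1-Wasserstein distance, and weak convergence with bounded second moments implies convergence in that distance. So the last factor tends to $\kappa$ by the central limit theorem.

It remains to show that $|V(\xi)-V(\xi')|\to0$ as $k\to\infty$, uniformly in $a$ and in the law of the signs. This suffices because $V(\xi')\ge c_1$. Suppose there is a sequence of counterexamples with $k\to\infty$. The first $k$ moments of $\xi$ and $\xi'$ agree, and $\mathbb E(\xi')^{2j}\le(2j-1)!!$. Along a subsequence all moments converge, and their limits satisfy Carleman's condition. By the method of moments, $\xi$ and $\xi'$ then converge weakly to the same law. Hence $V(\xi)-V(\xi')\to0$, a contradiction. □

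For $s>0$ define the smoothed loss

$$\rho_s(r)=\mathbb E\rho(r+\sqrt sZ)=(b+h)\big[r\Phi(r/\sqrt s)+\sqrt s\,\varphi(r/\sqrt s)\big]-hr.$$

Jensen's inequality gives $\rho\le\rho_s$, and subadditivity gives $\rho_s(r+e)\le\rho_s(r)+\rho(e)$.

**Lemma 2.4** (Lindeberg's replacement). *If $\mathbb E\xi=0$, $\mathbb E\xi^2\le a^2$ and $|\xi|\le2a$, then*
$$\mathbb E\rho_s(r+\xi)\le\rho_{s+a^2}(r)+\frac{(b+h)a^3}{6s}.$$

*Proof.* We have $\rho_s''\ge0$ and $|\rho_s'''|\le(b+h)\sup|\varphi'|/s\le(b+h)/(4s)$. Expand $\mathbb E\rho_s(r+\xi)$ and $\rho_{s+a^2}(r)=\mathbb E\rho_s(r+aZ)$ to second order at $r$. The linear terms vanish, and the quadratic term of the first is at most that of the second. Both third absolute moments are at most $2a^3$, so each remainder has size at most $(b+h)a^3/(12s)$. □

**2.4. Label Cover.** An instance is a bipartite graph, an alphabet for each side, and a map $\pi_e$ from left labels to right labels for each edge $e$. A labelling satisfies $e=(w,w')$ if $\pi_e$ sends the label of $w$ to the label of $w'$. We use the following consequence of the PCP theorem and parallel repetition [14, 15]; see [16, Section 2] for the biregular form.

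*For every $\delta>0$ there are fixed alphabets for which it is NP-hard to distinguish satisfiable biregular instances from biregular instances in which no labelling satisfies more than a fraction $\delta$ of the edges.*

We may assume that the graph is regular and has at least any prescribed constant number of vertices. To arrange this, replace the vertices by copies, equally many for all vertices of a side, so that the two sides have the same size. Join all copies of adjacent vertices, with the same maps. Satisfiability is preserved, and choosing a random copy of each vertex shows that the optimum does not increase. By König's theorem, the edges can then be partitioned into perfect matchings in polynomial time.

## 3. THE INSTANCES

Throughout this section $\nu=bh/(b+h)=h\tau=b(1-\tau)$.

**3.1. The trap.** Fix $\alpha,\beta\in\{1/d,\dots,1\}$ with $\alpha+\beta\ge1$. Write $H=H(\alpha,\beta)$, $M=1/(b\alpha H)$ and $W=M\alpha+(1-M)\beta\in(0,1]$. Then

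$$bM\alpha=h(1-M)\beta=\nu W=1/H. \tag{8}$$

The rows form four groups, on each of which two quantities $m$ and $q$ are constant.

| group | probability | $m$ | $q$ |
|---|---|---|---|
| 1 | $\tau(1-M)$ | $0$ | $1-W$ |
| 2 | $\tau M$ | $1-\alpha$ | $0$ |
| 3 | $(1-\tau)(1-M)$ | $\beta$ | $1$ |
| 4 | $(1-\tau)M$ | $1$ | $W$ |

Each group has $d$ equally likely rows. On them, $(p_1,\dots,p_d)$ runs through the cyclic shifts of a 0/1 vector with $md$ ones. The demand is $y=Hm=\frac Hd\sum_jp_j$. The function
$$\mathcal L(s,w)=V(y-sq-wp_j)$$
does not depend on $j$. Put $\bar s=H(\alpha+\beta-1)$.

**Lemma 3.1** (two certificates). *For all real $s$ and $w$,*
$$\mathcal L(s,w)\ge\max\{1-(s+w)/H,\ 2-\alpha-\beta\}.$$
*For $0\le s\le\bar s$ we have $\mathcal L(s,0)=1-s/H$.*

*Proof.* Let $z_0=-h$ on groups 1 and 2, and $z_0=b$ on groups 3 and 4. The four groups contribute $-\nu(1-M)$, $-\nu M$, $\nu(1-M)$ and $\nu M$ to $\mathbb Ez_0$. Hence
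$$\mathbb Ez_0=0,\qquad \mathbb Ez_0m=\mathbb Ez_0p_j=\mathbb Ez_0q=\nu W=1/H,$$
and (4) gives the first bound. For $0\le s\le\bar s$ and $c=H(1-\alpha)$, the residual $y-sq-c$ is nonpositive on groups 1 and 2 and nonnegative on groups 3 and 4. So equality holds in that range.

Let $z_1=-h$ on group 1 and $z_1=b$ on group 4. On groups 2 and 3, let $z_1=-h$ if $p_j=1$ and $z_1=b$ if $p_j=0$. By (8), the groups contribute $-\nu(1-M)$, $\nu(W-M)$, $\nu(1-M-W)$ and $\nu M$ to $\mathbb Ez_1$. It follows that $\mathbb Ez_1=\mathbb Ez_1q=0$. Moreover,

$$\mathbb Ez_1p_j=\nu M\alpha-(1-\tau)h(1-M)\beta=0,$$
$$\mathbb Ez_1m=\mathbb Ez_1(m-p_j)=(b+h)\,\mathbb E\,m(1-m)=(2-\alpha-\beta)/H.$$

Now (4) gives the second bound. □

**Lemma 3.2** (only decoys are chosen). *For every $\gamma>0$, $N\ge1$ and $\varepsilon>0$ there is a normalised instance with $d$ true features and $N$ decoys such that*

*(i) the true features fit the demand exactly, with ridge term at most $(1+\varepsilon)H^2/(8\gamma d)$;*

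*(ii) every greedy run begins with the $N$ decoys, and $G(S_N)\ge2-\alpha-\beta-\varepsilon$.*

*Proof.* The true features are $\theta(2p_j-1)$, where $\theta\in(0,1)$ and $\theta^{-2}\le1+\varepsilon$. Giving each of them the coefficient $H/(2\theta d)$ proves (i). Also $G(\emptyset)=\mathcal L(0,0)=1$.

The decoys will be identical columns. Let $g_k$ be the value of $G$ on $k$ decoys, and $g_k'$ its value on $k$ decoys and one true feature. It suffices to show that $g_{k+1}<g_k'$ for $0\le k<N$, and to bound $g_N$.

*Case $\alpha+\beta>1$.* Take the decoy $2q-1$. Lemma 3.1 gives $g_1<1=g_0$ and $g_N\ge2-\alpha-\beta$. For $k\ge1$, the optimal total coefficient on $k$ decoys is nonzero, since $g_k<1$. Spreading it over one more copy lowers the ridge term. Thus $g_{k+1}<g_k$ for all $k$.

Consider a policy attaining $g_k'$, with total decoy coefficient $s/2$ and true coefficient $w/(2\theta)$. If $w=0$, then $g_k'=g_k>g_{k+1}$. Otherwise put $s'=\min\{\bar s,|s|+|w|\}$. By Lemma 3.1, $\mathcal L(s',0)\le\mathcal L(s,w)$. By Cauchy–Schwarz, the squared norm of the policy is at least

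$$\frac{(|s|+|w|/\theta)^2}{4(k+1)}>\frac{(s')^2}{4(k+1)}.$$

The right side is the squared norm obtained by spreading $s'/2$ evenly over $k+1$ decoys. So again $g_{k+1}<g_k'$.

*Case $\alpha+\beta=1$.* Take the decoy equal to a small $\zeta>0$ on group 4 and to 0 elsewhere. With total decoy coefficient $s$ and at most one true feature, the multiplier $z_1$ shows that the loss is at least $1-\nu M\zeta s$. The decoys alone attain this value, with intercept $H\beta$, when $0\le\zeta s\le H\alpha$.

Add the ridge term and minimise over $s$. If $\gamma N\nu M\zeta^2\le H\alpha$, we obtain

$$g_k'=g_k=1-\tfrac12\gamma k(\nu M\zeta)^2\qquad(0\le k\le N).$$

This is strictly decreasing in $k$, and it is at least $1-\varepsilon$ for small $\zeta$. □

**3.2. The reduction.**

**Lemma 3.3** (from Label Cover to the newsvendor). *Fix rationals $K\ge1$ and $\varepsilon\in(0,1)$, and put $A_0=4/(\varepsilon\nu)$. There are $\delta>0$ and $d_0$ for which the following holds. From a regular Label Cover instance with $d\ge d_0$ vertices and a rational $A\ge A_0$, one can construct in polynomial time a normalised instance such that:*

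*(i) if the Label Cover instance is satisfiable, some $d$-sparse $\omega$ has $\|\omega\|_2^2=A^2/d$ and $L(t\omega,0)=1-t$ for $0\le t\le1$;*

*(ii) if no labelling satisfies more than a fraction $\delta$ of the edges, then*
$$L(\omega,c)\ge\min\Big\{1,\ \frac{(1-\varepsilon)\kappa A}{\sqrt{Kd}}\Big\}\qquad\text{for all $c$ and all $\omega$ with }\|\omega\|_0\le Kd.$$

*Proof.* Put $\eta=\varepsilon/4$, and take $k$ and $d_0=N_0$ from Lemma 2.3. All signs below are drawn from explicit $k$-wise independent sample spaces of polynomial size [17].

There is one feature for each pair $(w,\sigma)$ of a vertex and one of its labels. For a vertex $w$, an edge $e=(w,w')$ and a right label $\sigma'$, define the linear forms

$$m_w=\sum_\sigma\omega_{w,\sigma},\qquad T=\sum_wm_w,\qquad a_{e,\sigma'}=\sum_{\sigma:\,\pi_e(\sigma)=\sigma'}\omega_{w,\sigma}-\omega_{w',\sigma'}.$$

The rows form three blocks.

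- *Signal block, probability $\eta$.* With conditional probability $1-\tau$, all features equal $A_0/A$ and $y=A_0$. Otherwise $x=0$ and $y=0$.
- *Balance block, probability $\eta$.* Here $y=0$ and $\omega^\top x=\frac12\sum_w\epsilon_w(m_w-T/d)$.
- *Edge block, probability $1-2\eta$.* Choose a perfect matching $\mathcal M$ uniformly from the partition in Section 2.4. Here $y=0$ and $\omega^\top x=\sum_{e\in\mathcal M}\sum_{\sigma'}\epsilon_{e,\sigma'}a_{e,\sigma'}$.

Entries in the balance block are $\frac12(\epsilon_w-\bar\epsilon)$, where $\bar\epsilon$ is the mean of the signs. Entries in the edge block are $\pm1$, because each feature occurs in exactly one form of $\mathcal M$. So all features lie in $[-1,1]$. The probabilities have a common denominator of polynomial size.

Apply (4) within the signal block, with $z=b$ on its first kind of row and $z=-h$ on its second. Since $\eta\nu A_0=1$, this block contributes at least $(1-T/A)_+$ to $L(\omega,c)$, with equality if $c=0$ and $T\le A$. In particular $G(\emptyset)=1$.

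For (i), put the coefficient $A/d$ on each pair of a satisfying labelling. Then $T=A$, and the predictions vanish on the other two blocks.

For (ii), the signal block alone gives loss at least 1 if $T\le0$. For $T>0$ it suffices to show that the other two blocks together contribute at least

$$(1-\varepsilon)\kappa T/\sqrt{Kd}, \tag{9}$$

because the sum of (9) and $(1-T/A)_+$ is at least the asserted minimum.

*Step 1: the coefficients are spread over the vertices.* By Lemma 2.3(i), the balance block contributes at least $\frac12\eta c_1\big(\sum_w(m_w-T/d)^2\big)^{1/2}$. If this is at least $\kappa T/\sqrt d$, we are done. So assume that $\sum_w(m_w-T/d)^2\le B^2T^2/d$, where $B=2\kappa/(\eta c_1)$. By Cauchy–Schwarz, every set $I$ of $fd$ vertices satisfies

$$\sum_{w\in I}|m_w|\le fT+B\sqrt f\,T\le(1+B)\sqrt f\,T. \tag{10}$$

*Step 2: few edges allow cancellation.* The *list* of $w$ is $\{\sigma:\omega_{w,\sigma}\ne0\}$. The average size of a list is at most $K$. Call $e=(w,w')$ *consistent* if $\pi_e$ maps some member of the list of $w$ into the list of $w'$.

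By regularity and Markov's inequality, at most a fraction $2K\delta^{1/3}$ of the edges meet a list of size greater than $\delta^{-1/3}$. Choose a uniform label from each nonempty list. Every other consistent edge is then satisfied with probability at least $\delta^{2/3}$. The fraction $\bar f$ of consistent edges is therefore at most $(2K+1)\delta^{1/3}$. Fix $\delta$ so small that this implies $(1+B)\sqrt{\bar f}\le\eta$.

*Step 3: the edge block.* Let $a^{\mathcal M}=(a_{e,\sigma'})_{e\in\mathcal M,\sigma'}$. This vector has at most $\lfloor Kd\rfloor$ nonzero entries. If $e=(w,w')$ is not consistent, each $a_{e,\sigma'}$ receives nonzero terms from at most one endpoint. Hence $\sum_{\sigma'}|a_{e,\sigma'}|\ge|m_w|+|m_{w'}|$.

Let $f_{\mathcal M}$ be the fraction of consistent edges in $\mathcal M$. Applying (10) to their endpoints gives

$$\|a^{\mathcal M}\|_1\ge\big(1-(1+B)\sqrt{f_{\mathcal M}}\big)T.$$

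By Jensen's inequality, the average of the right side over $\mathcal M$ is at least $(1-\eta)T$. Lemma 2.3(ii) now shows that the edge block contributes at least $(1-2\eta)(1-\eta)^2\kappa T/\sqrt{Kd}$. This is at least (9). □

## 4. RESULTS

For $N\ge d$, let $\mathcal R$ be the supremum of $G(S_N)/\mathrm{OPT}$ over all normalised instances with at least $N$ features and all greedy runs. The heuristic of [2] is the case $N=d$.

**Theorem 4.1** (the worst loss ratio). *For all $b,h,\gamma$ and all $N\ge d\ge2$,*

$$C_d\,\gamma d\ \le\ \mathcal R\ \le\ C\gamma d+5,$$

*where $C-C_d=O_{b,h}(d^{-2})$. The lower bound holds under every tie-breaking rule. If $b=h=1$ and $3\mid d$, then $C_d=C=\frac{16}{27}$.*

*Proof.* Lemma 3.2 gives a ratio of at least $8\gamma d(2-\alpha-\beta-\varepsilon)/((1+\varepsilon)H^2)$. Letting $\varepsilon\to0$ proves the lower bound. At unit costs the maximiser of $\Psi$ is $(\frac23,\frac23)$, which gives the last assertion.

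For the upper bound it is enough to treat $N=d$. Let $(\omega^*,c^*)$ be optimal, with loss $\ell$ and ridge term $r$, so that $\mathrm{OPT}=\ell+r$. We may assume $\omega^*\ne0$. Put $A=\|\omega^*\|_1$. Then $A^2\le2\gamma dr$.

Choose an index $J$ with probability $|\omega_J^*|/A$, and let $\xi=\operatorname{sign}(\omega_J^*)e_J$, where $e_J$ is the coordinate vector. Put $p_i=(1+\xi^\top x_i)/2\in[0,1]$ and $m_i=\mathbb Ep_i$. The optimal policy predicts $c^*-A+2Am_i$ on sample $i$.

Take $c_0,l,t$ from Lemma 2.2, and put $\bar\rho=\frac1n\sum_i\rho(m_i-c_0)$. The constant prediction $c^*-A+2Ac_0$ has loss at least 1, so subadditivity gives
$$1\le\ell+2A\bar\rho.$$
The prediction $c^*-A+2A(l+tp_i)$ is that of a one-feature policy $(tA\xi,c')$. By subadditivity and (6),

$$\mathbb EL(tA\xi,c')\le\ell+2A(\mu-\lambda\bar\rho)\le(1+\lambda)\ell+2A\mu-\lambda\le2\ell+\frac{A^2\mu^2}\lambda\le2\ell+C\gamma dr. \tag{11}$$

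Let $(\omega_k,c_k)$ attain $G(S_k)$, and let $s\in[0,1]$. The policy $(1-s)(\omega_k,c_k)+s(tA\xi,c')$ is supported on $S_k\cup\{J\}$, so its objective is at least $G(S_{k+1})$. Since $\mathbb E[A\xi]=\omega^*$ and $t\le1$,

$$\mathbb E\|(1-s)\omega_k+stA\xi\|_2^2\le(1-s)\|\omega_k\|_2^2+s\|\omega^*\|_2^2+s^2A^2.$$

Put $E_k=G(S_k)-2\ell-(C\gamma d+1)r$. Convexity of $L$ and (11) now give

$$E_{k+1}\le(1-s)E_k+s^2dr.$$

Take $s=2/(k+2)$. Then $E_1\le dr$, and induction gives $E_k\le4dr/(k+2)$ for $k\ge1$. Thus $E_d\le4r$, and

$$G(S_d)\le2\ell+(C\gamma d+5)r\le(C\gamma d+5)\,\mathrm{OPT}.\qquad\square$$

**Proposition 4.2** (two features, unit costs). *If $b=h=1$ and $d=2$, then $\gamma\le\mathcal R\le\gamma+2$.*

*Proof.* The lower bound follows from $C_2\ge\Psi(\frac12,\frac12)=\frac12$.

For the upper bound, keep the notation $A,\ell,r$. After permuting columns and changing their signs, $\omega^*=A(\theta e_1+(1-\theta)e_2)$ with $\frac12\le\theta\le1$. Put $u_i=\theta x_{i1}+(1-\theta)x_{i2}$. Then $|u_i|+|u_i-x_{i1}|\le1$, because the left side is convex in $(x_{i1},x_{i2})$ and equals 1 at the corners of $[-1,1]^2$. Hence $L(0,c^*)+L(Ae_1,c^*)\le2\ell+A$. Using $L(0,c^*)\ge1$ and $A-1\le A^2/4\le\gamma r$, we obtain

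$$G(S_1)\le2\ell+A-1+\frac{A^2}{2\gamma}\le2\ell+(\gamma+2)r.\qquad\square$$

**Theorem 4.3** (the gain ratio has infimum zero). *For all $b,h,\gamma$, all $N\ge d\ge2$ and every $\varepsilon'>0$, there is a normalised instance with $\mathrm{OPT}<1$ on which every greedy run satisfies*
$$1-G(S_N)\le\varepsilon'(1-\mathrm{OPT}).$$

*Proof.* Apply Lemma 3.2 with two true features, $\alpha=\beta=\frac12$ and $\varepsilon\le1$. The greedy gain is at most $\varepsilon$. Mix the exact fit, with weight $t\in[0,1]$, and the best constant policy. This gives $\mathrm{OPT}\le1-t+t^2H^2/(8\gamma)$. So $1-\mathrm{OPT}$ has a positive lower bound that does not depend on $\varepsilon$. Take $\varepsilon$ small. □

We now define the *smoothed greedy rule*. Its parameters are an integer $N\ge d$ and a number $u>0$, which is a guess for the Euclidean norm of a good policy. Put $a=u\sqrt d/N$, and for $0\le k\le N$ let

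$$P_k(\omega)=\min_c\frac1n\sum_{i=1}^n\rho_{a^2(N-k+1)}\Big(\frac kNy_i-\omega^\top x_i-c\Big)+\frac{N+d}{k+d}\cdot\frac{\|\omega\|_2^2}{2\gamma}.$$

Start from $\omega_0=0$. Let $\omega_{k+1}$ minimise $P_{k+1}$ among $\omega_k$ and the $2D$ points $\omega_k\pm ae_j$. Return $S=\operatorname{supp}\omega_N$, so that $|S|\le N$.

**Proposition 4.4** (the smoothed rule). *Put $K=N/d$ and*
$$\Lambda=(1+K^{-1/2})^2,\qquad \kappa_N=\kappa\sqrt{1+1/N}+\frac{(b+h)(1+\ln N)}{6\sqrt N}.$$
*On a normalised instance, every policy $(\omega^\circ,c^\circ)$ with $\|\omega^\circ\|_0\le d$ and $\|\omega^\circ\|_2\le u$ satisfies*

$$G(S)\le L(\omega^\circ,c^\circ)+\frac{\kappa_Nu}{\sqrt K}+\frac{\Lambda u^2}{2\gamma}. \tag{12}$$

*Proof.* We have $\|\omega^\circ\|_1\le aN$. Let $\Delta$ equal $a\operatorname{sign}(\omega_j^\circ)e_j$ with probability $|\omega_j^\circ|/(aN)$, and 0 with the remaining probability. Then $\mathbb E\Delta=\omega^\circ/N$, and $P_{k+1}(\omega_{k+1})\le\mathbb EP_{k+1}(\omega_k+\Delta)$.

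Let $c$ attain the minimum in $P_k(\omega_k)$, with residuals $r_i$. Let $r_i^\circ$ be the residuals of $(\omega^\circ,c^\circ)$. With the intercept $c+c^\circ/N$, the residuals in $P_{k+1}(\omega_k+\Delta)$ are

$$r_i+r_i^\circ/N+\xi_i,\qquad \xi_i=(\mathbb E\Delta-\Delta)^\top x_i.$$

Each $\xi_i$ satisfies the hypotheses of Lemma 2.4. Apply that lemma with $s=a^2(N-k)$. The expected increase of the first term of the potential is at most

$$\frac{L(\omega^\circ,c^\circ)}N+\frac{(b+h)a}{6(N-k)}. \tag{13}$$

For the second term, $\mathbb E\|\omega_k+\Delta\|_2^2\le\|\omega_k+\omega^\circ/N\|_2^2+a^2$. Cauchy–Schwarz gives

$$\frac{\|\omega_k+\omega^\circ/N\|_2^2}{k+1+d}\le\frac{\|\omega_k\|_2^2}{k+d}+\frac{u^2}{N^2}.$$

So the expected increase of the second term is at most

$$\frac{N+d}{2\gamma}\Big(\frac{u^2}{N^2}+\frac{a^2}{k+1+d}\Big). \tag{14}$$

Sum over $0\le k<N$ and use $a^2N=u^2/K$. The terms (13), together with $P_0(0)=\kappa a\sqrt{N+1}$, total at most $L(\omega^\circ,c^\circ)+\kappa_Nu/\sqrt K$. The terms (14) total at most

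$$\frac{u^2}{2\gamma}\Big(1+\frac1K\Big)\Big(1+\frac{\ln(1+K)}K\Big)\le\frac{\Lambda u^2}{2\gamma},$$

since $K\ge1$ and $\ln(1+K)\le\sqrt K$. Finally, $G(S)\le P_N(\omega_N)$ because $\rho\le\rho_{a^2}$. □

Evaluating $P_k$ means minimising an explicit convex Lipschitz function of one variable. For smoothing variance $s$, the minimiser lies within $\sqrt s\,|\Phi^{-1}(\tau)|$ of the range of the residuals. So $P_k$ can be evaluated to any inverse-polynomial accuracy in polynomial time. An error of $\delta$ in each choice adds only $N\delta$ to (12).

We run the rule for all $u$ in a fine grid covering $(0,\sqrt{2\gamma}\,]$ and keep the support with the smallest value of $G$, computed by convex quadratic programming. For fixed $b,h,\gamma,K$ this takes polynomial time. It achieves (12) with $u=\|\omega^\circ\|_2$, up to any inverse-polynomial additive error, simultaneously for all $d$-sparse comparators of norm at most $\sqrt{2\gamma}$.

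**Theorem 4.5** (the threshold). *Fix $b,h,\gamma$ and rationals $v\in(0,1)$ and $K\ge1$. Let $K^*=K^*(v)$ be as in (3).*

*(i) If $K<K^*$, it is NP-hard to distinguish normalised instances with $\mathrm{OPT}\le v$ from normalised instances in which $G(S)=1$ for every $S$ with $|S|\le Kd$.*

*(ii) If $K>K^*$, then for every $\varepsilon>0$ there is a deterministic polynomial-time algorithm that, on every normalised instance with $\mathrm{OPT}\le v$, returns $S$ with $|S|\le Kd$ and*
$$1-G(S)\ge\Big(\frac{\sqrt K-\sqrt{K^*}}{\sqrt K+1}\Big)^2(1-v)-\varepsilon.$$

*Proof.* Put $U=\sqrt{K^*}/\kappa$. Note that $U^2$ is rational.

(i) Choose a rational $\varepsilon>0$ with $(1-\varepsilon)\kappa U>\sqrt K$. Apply Lemma 3.3 with $A=\lfloor U\sqrt d\rfloor$. For large $d$ we have $A\ge A_0$ and $(1-\varepsilon)\kappa A\ge\sqrt{Kd}$. In the unsatisfiable case of the gap problem, this gives $G(S)=1$ for all $|S|\le Kd$.

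In the satisfiable case, $\mathrm{OPT}\le1-t+t^2U^2/(2\gamma)$ for all $t\in[0,1]$. The right side equals $v$ at $t=1$ if $v\le\frac12$, and at $t=2(1-v)$ if $v\ge\frac12$.

(ii) Take $N=\lfloor Kd\rfloor$. As $d\to\infty$, we have $N/d\to K$ and $\kappa_N\to\kappa$. So for $d$ above a constant, the smoothed rule achieves (12) with $\kappa$ in place of $\kappa_N$ and with the given $K$, up to an additive error $\varepsilon$. For smaller $d$, enumerate all supports of size $d$.

Let $(\omega^*,c^*)$ be optimal. Its ridge term $r$ is at most $v$, and its loss is at most $v-r$. Mix it, with weight $t\in[0,1]$, and the best constant policy. The resulting comparator has loss at most $1-t(1-v+r)$ and norm $t\sqrt{2\gamma r}$.

On $[0,v]$, the function $\sqrt{2\gamma r}/(1-v+r)$ is largest at $r=\min\{v,1-v\}$, where it equals $U$. Put $\theta=\kappa U/\sqrt K=\sqrt{K^*/K}<1$. Then (12) gives

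$$1-G(S)\ge t(1-\theta)(1-v+r)-\Lambda t^2r-\varepsilon.$$

At $t=(1-\theta)/\Lambda$ the terms in $r$ cancel. What remains is $(1-\theta)^2(1-v)/\Lambda-\varepsilon$, which is the stated bound. □

For example, take unit costs, so that $\kappa^2=2/\pi$, and suppose that $d$ features can halve the objective. If $\gamma<\pi/2$, a constant gain can be found in polynomial time with $d$ features. If $\gamma>\pi/2$, finding any gain is NP-hard. By Theorem 4.3, the gain ratio of the original heuristic has no positive lower bound at any $\gamma$.

**Corollary 4.6** (the best efficient loss ratio). *There are $c_2,c_3>0$, depending only on $b$ and $h$, such that the following holds for each fixed $\gamma$, on normalised instances with budget $d$. Loss ratio $5+c_2\gamma\sqrt d$ is achievable in polynomial time. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm achieves loss ratio $c_3\gamma\sqrt d$ for all large $d$.*

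*Proof.* Put $v=\mathrm{OPT}$ and $B=\max\{b,h\}$. If $v\ge\frac12$, every support has ratio at most 2. Otherwise,
$$1\le L(0,c^*)\le v+B\|\omega^*\|_1\le v+B\sqrt{2\gamma dv}$$
gives $v\ge1/(8B^2\gamma d)$. Run the smoothed rule with $N=d$ and with additive error at most this lower bound. Then $G(S)\le5v+\kappa_d\sqrt{2\gamma v}$, so the ratio is at most $5+4B\kappa_d\gamma\sqrt d$. The numbers $\kappa_d$ are bounded.

For hardness, apply Lemma 3.3 with $K=1$, $\varepsilon=\frac12$ and $A=A_0$. For large $d$, the two cases have $\mathrm{OPT}\le A_0^2/(2\gamma d)$ and $\mathrm{OPT}\ge\kappa A_0/(2\sqrt d)$. Any positive $c_3<\kappa/A_0$ will do. □

## 5. OPEN QUESTIONS

(1) *Lower-order terms.* Theorem 4.1 leaves a gap of $5+O_{b,h}(\gamma/d)$. What is $\mathcal R$ exactly?

(2) *At and above the threshold.* What happens at $K=K^*$? For $K>K^*$, what is the largest gain that can be guaranteed in polynomial time? We do not claim that the factor in Theorem 4.5(ii) is optimal.

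## 6. VERIFICATION

Unlike those of [1], the proofs here have not been machine-checked. None depends on a numerical computation. Theorems 4.1 and 4.3 and Propositions 4.2 and 4.4 are unconditional. The only hardness result imported is the Label Cover theorem stated in Section 2.4.

## REFERENCES

[1] Korea Superintelligence Labs, The greedy heuristic for the ℓ₀-constrained feature-based newsvendor has no approximation guarantee, preprint (2026).

[2] Z. Yuan, J. Wang, Variable selection for feature-based newsvendor, arXiv:2609.01544 (2026).

[3] A. Das, D. Kempe, Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection, ICML 2011; arXiv:1102.3975.

[4] E. R. Elenberg, R. Khanna, A. G. Dimakis, S. Negahban, Restricted strong convexity implies weak submodularity, Ann. Statist. 46 (2018), 3539–3568.

[5] W. Xie, X. Deng, Scalable algorithms for the sparse ridge regression, SIAM J. Optim. 30 (2020), 3359–3386.

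[6] S. Yi, Y. Li, Relax-and-sparsify approximation algorithms for sparse ridge regression, arXiv:2611.19738 (2026).

[7] S. Shalev-Shwartz, N. Srebro, T. Zhang, Trading accuracy for sparsity in optimization problems with sparsity constraints, SIAM J. Optim. 20 (2010), 2807–2832.

[8] D. Foster, H. Karloff, J. Thaler, Variable selection is hard, COLT 2015; arXiv:1412.4832.

[9] S. Arora, L. Babai, J. Stern, Z. Sweedyk, The hardness of approximate optima in lattices, codes, and systems of linear equations, J. Comput. System Sci. 54 (1997), 317–331.

[10] E. Amaldi, V. Kann, On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems, Theoret. Comput. Sci. 209 (1998), 237–260.

[11] H. Lin, V. Mirrokni, D. P. Woodruff, The condition-number barrier in sparse least squares, arXiv:2608.02588 (2026).

[12] G. Pisier, Remarques sur un résultat non publié de B. Maurey, Séminaire d'analyse fonctionnelle 1980–1981, exposé 5.

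[13] T. M. Cover, Behavior of sequential predictors of binary sequences, Fourth Prague Conference on Information Theory (1965), 263–272.

[14] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy, Proof verification and the hardness of approximation problems, J. ACM 45 (1998), 501–555.

[15] R. Raz, A parallel repetition theorem, SIAM J. Comput. 27 (1998), 763–803.

[16] U. Feige, A threshold of ln n for approximating set cover, J. ACM 45 (1998), 634–652.

[17] N. Alon, L. Babai, A. Itai, A fast and simple randomized parallel algorithm for the maximal independent set problem, J. Algorithms 7 (1986), 567–583.
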